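\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\NI}{\mathrel{|\mkern-3mu\sim}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Des}{\textbf{Descent}}
\newcommand{\Cir}{\textbf{Circuit}}
\title{Well-Founded Preferential Models\\ and the Rule of Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraus, Lehmann and Magidor characterized the consequence relations
defined by preferential models by the rules of their system \textbf{P}.
Their theorem fails for well-founded models, and Lehmann and Magidor
left open the characterization of the relations that have such a
model. We give one, for languages of any cardinality with the classical
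connectives and a compact semantics. It suffices to add to \textbf{P} a
single rule with countably many premises, which we call \Des. For every
ordinal $\tau$, a truncation of this rule characterizes the relations
that have a model of height at most $\tau$. From this we obtain a
representation theorem for the models graded by any given partial order.
A second rule characterizes the relations of well-founded cumulative
models, and we show that these models may always be taken to be
transitive. An infinitary rule is unavoidable: in the propositional
calculus on $\aleph_0$ variables, the relations defined by well-founded
preferential models form a complete coanalytic set.
\end{abstract}

\section{Introduction}

\subsection{Well-founded models}

A preferential model orders a set of states by their normality. It
accepts the assertion $\alpha\NI\beta$ when $\beta$ holds in the most
normal states satisfying $\alpha$. The main theorem of S.~Kraus,
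D.~Lehmann and M.~Magidor \cite[Theorem~3]{KLM} says that the relations
obtained in this way are exactly those closed under the system
\textbf{P}.

Such a semantics needs a guarantee that there are enough most normal
states. The simplest guarantee is that the order be well-founded, and
Y.~Shoham's models \cite{Shoham} provide it. The representation theorem
has to use a weaker condition, smoothness, which depends on the language
as well as on the order. Indeed, Lehmann and Magidor found a
preferential relation that no well-founded preferential model defines,
and they recorded that they knew no direct characterization of the
relations that have such a model \cite[Section~2.3]{LM}.

This paper solves their problem, under the same assumptions on the
language as in \cite{KLM}: classical connectives and compactness. The
relations in question are the preferential relations closed under the
rule
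\begin{equation}\label{ru:des}
\frac{\alpha\vee\delta_n\vee\delta_{n+1}\NI\neg\delta_n
\quad\text{for every } n<\omega}{\alpha\NI\neg\delta_0}
\qquad(\Des)
\end{equation}
We also determine the least ordinal height of a model. The most general
form of the result is theorem~\ref{th:scale}. For an arbitrary partial
order $\Lambda$, thought of as a scale of abnormality, it characterizes
the relations defined by preferential models that admit a strictly
increasing map into $\Lambda$.

\subsection{Earlier work}

The closest results are those of \cite{LM}, which we cite by the
numbering of the arXiv version. Two sufficient conditions for the
existence of a well-founded model are given there: that a certain
ordering of the formulas be well-founded (Lemma~2), and that the relation
be finitely generated (Lemma~3). A necessary condition, called
admissibility, is given in Lemma~7. We shall see that it is not
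sufficient. We know of no earlier condition that is both necessary and
sufficient.

Several ideas used below come from elsewhere. The transfinite sequence
of section~\ref{sec:ent} is the ranking of \cite[Section~2.6]{LM}, made
relative to a formula; for finite knowledge bases that ranking is also
J.~Pearl's \cite{Pearl}. For finite knowledge bases and preferential
models, the test we apply at the last stage of the sequence is a form of
the quasi-conjunction criterion of E.~Adams \cite{Adams} and of
D.~Dubois and H.~Prade \cite{DP}; see also \cite{GS}. Finite
countermodels in which only the top state satisfies the antecedent appear
in \cite[Lemma~8]{LM}.

V.~Danilov \cite{Danilov} uses a similar transfinite construction to
decompose path-independent choice functions by means of well-orders,
extending the theorem of Aizerman and Malishevski. His functions are
defined on all order ideals of a poset, a domain closed under arbitrary
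unions, and no additional axiom is needed. Our language has only finite
disjunctions, and \Des\ makes up for the missing infinite ones.

The form of \Des\ is analogous to that of the $\omega$-rule and the
non-well-founded derivations that D.~Shamkanov uses in provability logic
\cite{Sham17,Sham25}. A connection between provability logic and
path-independent choice is the subject of \cite{PIGL}. Finally, the
unravelling used in section~\ref{subsec:scales} is a standard device of
modal logic, and K.~Schlechta \cite{Schlechta} has used trees to build
preferential structures.

\subsection{Plan of this paper}

Section~\ref{sec:lan} fixes the framework. Section~\ref{sec:ent}
determines what a knowledge base entails in ordered models of bounded
height. Section~\ref{sec:pref} turns this into representation theorems
for preferential models, and section~\ref{sec:cum} treats cumulative
models. Section~\ref{sec:ex} shows that, in propositional calculi, our
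bound on heights is optimal and finitary rules cannot replace \Des.

\section{The language, relations and models}\label{sec:lan}

\subsection{The language and the systems \textbf{C} and \textbf{P}}

We work in ZFC. Let $L$ be a set of formulas closed under the classical
connectives, and $\cU$ a set of worlds in which the connectives have
their usual meaning. Satisfiability and logical consequence refer to
$\cU$. We assume compactness: every unsatisfiable set of formulas has a
finite unsatisfiable subset. We put $\kappa=\max(|L|,\aleph_0)$. The
letters $\xi,\eta,\zeta,\tau$ denote ordinals.

An \emph{assertion} is a pair of formulas, written $\alpha\NI\beta$. Any
set of assertions may be called a knowledge base or a consequence
relation. A relation is \emph{cumulative} if it is closed under the
following rules, which form the system \textbf{C}.
\begin{itemize}\itemsep0pt
\item \textbf{Reflexivity}: $\alpha\NI\alpha$.
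\item \textbf{Left Logical Equivalence}: from
$\models\alpha\leftrightarrow\beta$ and $\alpha\NI\gamma$ infer
$\beta\NI\gamma$.
\item \textbf{Right Weakening}: from $\alpha\NI\beta$ and
$\beta\models\gamma$ infer $\alpha\NI\gamma$.
\item \textbf{Cut}: from $\alpha\NI\beta$ and
$\alpha\wedge\beta\NI\gamma$ infer $\alpha\NI\gamma$.
\item \textbf{Cautious Monotonicity}: from $\alpha\NI\beta$ and
$\alpha\NI\gamma$ infer $\alpha\wedge\beta\NI\gamma$.
\end{itemize}
The system \textbf{P} has one more rule, \textbf{Or}: from
$\alpha\NI\gamma$ and $\beta\NI\gamma$ infer $\alpha\vee\beta\NI\gamma$.
Relations closed under \textbf{P} are called \emph{preferential}.

We need three derived rules from \cite[Sections~3.2 and~5.1]{KLM}. The
first two hold in \textbf{C} and the third in \textbf{P}.
\begin{itemize}\itemsep0pt
\item \textbf{And}: from $\alpha\NI\beta$ and $\alpha\NI\gamma$ infer
$\alpha\NI\beta\wedge\gamma$.
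\item \textbf{Equivalence}: from $\alpha\NI\beta$, $\beta\NI\alpha$ and
$\alpha\NI\gamma$ infer $\beta\NI\gamma$.
\item \textbf{S}: from $\alpha\wedge\beta\NI\gamma$ infer
$\alpha\NI\beta\to\gamma$.
\end{itemize}

\subsection{Models and their heights}

A \emph{label} is a non-empty set of worlds. It satisfies a formula if
all its worlds do. Consider a triple $\langle S,l,\prec\rangle$, where
$S$ is a possibly empty set of states, $l$ gives each state a label, and
$\prec$ is a binary relation on $S$. A state satisfies the formulas that
its label satisfies, and $\widehat\alpha$ is the set of states satisfying
$\alpha$. We say that $t$ is \emph{below} $s$ if $t\prec s$. A member of
$\widehat\alpha$ is \emph{minimal} in $\widehat\alpha$ if no member of
$\widehat\alpha$ is below it.

The triple is a \emph{cumulative model} if it is \emph{smooth}: for every
$\alpha$, each non-minimal member of $\widehat\alpha$ has a minimal member
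of $\widehat\alpha$ below it. A cumulative model is \emph{ordered} if
$\prec$ is a strict partial order. It is \emph{preferential} if it is
ordered and all its labels are singletons, which we identify with worlds.

A model satisfies $\alpha\NI\beta$ if all minimal states of
$\widehat\alpha$ satisfy $\beta$. It \emph{defines} the set of assertions
it satisfies, and it is a \emph{model of} every subset of that set. We
use two results of \cite{KLM}: cumulative models define cumulative
relations, and a relation is preferential iff some preferential model
defines it.

\begin{definition}
A model is \emph{well-founded} if it has no infinite sequence of states
with $s_{n+1}\prec s_n$ for all $n$. In this case the \emph{height} of a
state is $h(s)=\sup\{h(t)+1\mid t\prec s\}$, and the height of the model
is $\sup\{h(s)+1\mid s\in S\}$.
\end{definition}

A model of height at most $\tau$ is thus a well-founded model with
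$h(s)<\tau$ for all $s$. Heights in any well-founded partial order are
defined in the same way.

A well-founded strict partial order is smooth under every labeling. The
disjoint union of a family of models defines the intersection of their
relations, and forming it does not change the height of any state. We
call a model \emph{layered} if its states can be given ordinal levels so
that $s\prec t$ iff the level of $s$ is less than that of $t$.

\section{Entailment in models of bounded height}\label{sec:ent}

In this section we fix a knowledge base $\bK$, of any size, and a set
$\cX$ of labels. Later $\cX$ will consist either of the singletons or of
all labels. An \emph{$\cX$-model} is an ordered model whose labels belong
to $\cX$. Neither the connectives nor compactness are used here.

\begin{definition}
Let $\Gamma\subseteq L$. A label \emph{obeys} $\Gamma$ if it satisfies
$\varepsilon$ whenever $\gamma\NI\varepsilon$ is in $\bK$,
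$\gamma\in\Gamma$, and it satisfies $\gamma$. We write
$\gamma\Vdash_\Gamma\delta$ if every label of $\cX$ that obeys $\Gamma$
and satisfies $\gamma$ also satisfies $\delta$. For each formula $\alpha$
define, by recursion on $\xi$,
\[
\Gamma_\xi(\alpha)=\{\gamma\in L\mid
\gamma\Vdash_{\Gamma_\eta(\alpha)}\alpha\text{ for every }\eta<\xi\}.
\]
\end{definition}

We write $\Gamma_\xi$ when $\alpha$ is understood. Clearly $\Gamma_0=L$,
the sets $\Gamma_\xi$ are non-increasing, and all of them contain
$\alpha$. The idea is that a formula of $\Gamma_\xi$ cannot be reached
before height $\xi$ without meeting $\alpha$ on the way.

\begin{lemma}\label{le:obey}
Let $s$ be a state of a well-founded $\cX$-model of $\bK$. If no state
below $s$ satisfies $\alpha$, then $l(s)$ obeys $\Gamma_{h(s)}(\alpha)$.
\end{lemma}
\begin{proof}
We use induction on $h(s)$. Let $\gamma\NI\varepsilon$ be in $\bK$, with
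$\gamma\in\Gamma_{h(s)}$ and $s\in\widehat\gamma$. Suppose some
$t\prec s$ satisfies $\gamma$. By transitivity no state below $t$
satisfies $\alpha$, so $l(t)$ obeys $\Gamma_{h(t)}$ by the induction
hypothesis. Since $h(t)<h(s)$, we have
$\gamma\Vdash_{\Gamma_{h(t)}}\alpha$. Hence $t$ satisfies $\alpha$,
contrary to the assumption. So $s$ is minimal in $\widehat\gamma$, and it
satisfies $\varepsilon$.
\end{proof}

The next lemma shows that this is the only constraint.

\begin{lemma}\label{le:build}
Suppose $\alpha\nVdash_{\Gamma_\xi(\alpha)}\beta$. Then $\bK$ has a
layered $\cX$-model, of height at most $\xi+1$ and with at most
$\max(\kappa,|\xi|)$ states, in which exactly one state satisfies
$\alpha$, and this state does not satisfy $\beta$.
\end{lemma}
\begin{proof}
For each $\eta<\xi$ and each formula $\gamma$ with
$\gamma\nVdash_{\Gamma_\eta}\alpha$, take a state $s_{\eta,\gamma}$ of
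level $\eta$. Give it a label of $\cX$ that obeys $\Gamma_\eta$,
satisfies $\gamma$ and does not satisfy $\alpha$. Add one state of level
$\xi$, with a label of $\cX$ that obeys $\Gamma_\xi$, satisfies $\alpha$
and does not satisfy $\beta$. Order the states by their levels. The
height of a state is at most its level, so it remains only to check that
this is a model of $\bK$.

Let $\gamma\NI\varepsilon$ be in $\bK$, and let $s$, of level $\eta$, be
minimal in $\widehat\gamma$. There is then no state $s_{\zeta,\gamma}$
with $\zeta<\eta$. This means that $\gamma\Vdash_{\Gamma_\zeta}\alpha$
for all $\zeta<\eta$, that is, $\gamma\in\Gamma_\eta$. Since $l(s)$ obeys
$\Gamma_\eta$, the state $s$ satisfies $\varepsilon$.
\end{proof}

\begin{theorem}\label{th:ent}
For every ordinal $\tau$ the following are equivalent.
\begin{enumerate}\itemsep0pt
\item Every $\cX$-model of $\bK$ of height at most $\tau$ satisfies
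$\alpha\NI\beta$.
\item $\alpha\Vdash_{\Gamma_\xi(\alpha)}\beta$ for every $\xi<\tau$.
\end{enumerate}
The set $\bK^\tau$ of the assertions with these properties contains
$\bK$. It is defined by a disjoint union of layered $\cX$-models that has
height at most $\tau$ and at most $\max(\kappa,|\tau|)$ states.
\end{theorem}
\begin{proof}
Lemma~\ref{le:obey}, applied to the minimal states of $\widehat\alpha$,
shows that 2 implies~1. Lemma~\ref{le:build} gives the converse. By~1,
$\bK\subseteq\bK^\tau$. For each assertion outside $\bK^\tau$ take a
model given by lemma~\ref{le:build}, with $\xi<\tau$. The disjoint union
of these at most $\kappa$ models is an $\cX$-model of $\bK$ of height at
most $\tau$. It therefore satisfies $\bK^\tau$, and by construction it
satisfies no other assertion.
\end{proof}

\section{Well-founded preferential reasoning}\label{sec:pref}

\subsection{The rule of \Des}

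In a preferential model, the assertion
$\alpha\vee\delta\vee\delta'\NI\neg\delta$ says that every state
satisfying $\delta$ has below it a state satisfying $\alpha$ or
$\delta'$. The premises of (\ref{ru:des}) therefore let us start from a
state of $\widehat{\delta_0}$ and go down until we meet $\alpha$. In a
well-founded model we must meet it. If the height is bounded, a shorter
supply of premises is enough, and the next definition measures the length
of that supply.

\begin{definition}
Given a consequence relation $\NI$ and a formula $\alpha$, define
$D_\xi(\alpha)\subseteq L$ by recursion: $\delta\in D_\xi(\alpha)$ iff
for every $\eta<\xi$ there is some $\delta'\in D_\eta(\alpha)$ such that
$\alpha\vee\delta\vee\delta'\NI\neg\delta$. The relation satisfies
$\tau$-\Des\ if $\alpha\NI\neg\delta$ for all $\alpha$ and all
$\delta\in D_\tau(\alpha)$.
\end{definition}

We have $D_0(\alpha)=L$, and the sets $D_\xi(\alpha)$ are non-increasing.
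For a natural number $k$, the condition $k$-\Des\ is thus an ordinary
rule with $k$ premises:
\[
\frac{\alpha\vee\delta_0\vee\delta_1\NI\neg\delta_0\ ,\ \ldots\ ,\
\alpha\vee\delta_{k-1}\vee\delta_k\NI\neg\delta_{k-1}}
{\alpha\NI\neg\delta_0}\ .
\]
Call $\delta_0,\delta_1,\ldots$ an \emph{$\alpha$-sequence} if all the
premises of (\ref{ru:des}) belong to $\NI$.

\begin{lemma}\label{le:stab}
Let $\NI$ be any consequence relation. The terms of an $\alpha$-sequence
belong to $D_\xi(\alpha)$ for every $\xi$. There is some $\tau<\kappa^+$
such that, for all $\alpha$, every member of $D_\tau(\alpha)$ begins an
$\alpha$-sequence.
\end{lemma}
\begin{proof}
The first claim follows by induction on $\xi$, with $\delta_{n+1}$ as the
witness for $\delta_n$. For each pair $\alpha,\delta$ there is at most
one $\xi$ with $\delta\in D_\xi(\alpha)\setminus D_{\xi+1}(\alpha)$.
There are at most $\kappa$ pairs, so for some $\tau<\kappa^+$ we have
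$D_\tau(\alpha)=D_{\tau+1}(\alpha)$ for all $\alpha$. For every
$\delta\in D_\tau(\alpha)$ there is then a $\delta'\in D_\tau(\alpha)$
with $\alpha\vee\delta\vee\delta'\NI\neg\delta$. Repeating this choice
gives an $\alpha$-sequence.
\end{proof}

\subsection{Characterization of the relations of well-founded models}

\begin{lemma}[Soundness]\label{le:sound}
The relation defined by a preferential model of height at most $\tau$
satisfies $\tau$-\Des.
\end{lemma}
\begin{proof}
We show by induction on $\xi$ that, if $s$ satisfies some
$\delta\in D_\xi(\alpha)$ and no state below $s$ satisfies $\alpha$, then
$h(s)\ge\xi$.

Let $\eta<\xi$, and take $\delta'\in D_\eta(\alpha)$ with
$\alpha\vee\delta\vee\delta'\NI\neg\delta$. By smoothness there is a
state $t$, equal to $s$ or below it, that is minimal among the states
satisfying $\alpha\vee\delta\vee\delta'$. It satisfies $\neg\delta$, so
$t\prec s$. Hence neither $t$ nor any state below $t$ satisfies $\alpha$,
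and $t$ satisfies $\delta'$. The induction hypothesis gives
$h(s)>h(t)\ge\eta$. As $\eta<\xi$ was arbitrary, $h(s)\ge\xi$.

All states have height less than $\tau$. So no minimal state of
$\widehat\alpha$ satisfies a member of $D_\tau(\alpha)$.
\end{proof}

For completeness we must pass from the semantic sequence $\Gamma_\xi$ to
the syntactic sequence $D_\xi$. This is where compactness and
\textbf{Or} are used.

\begin{lemma}\label{le:key}
Let $\bK$ be a preferential relation $\NI$, and $\cX$ the set of
singletons. Suppose that, for every $\eta<\xi$, no world obeying
$\Gamma_\eta(\alpha)$ satisfies $\delta$. Then $\delta\in D_\xi(\alpha)$.
\end{lemma}
\begin{proof}
We use induction on $\xi$, for all $\delta$ at once. Let $\eta<\xi$. By
hypothesis the set
\[
\{\delta\}\cup\{\gamma\to\varepsilon\mid\gamma\in\Gamma_\eta,\
\gamma\NI\varepsilon\}
\]
is unsatisfiable. By compactness there are assertions
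$\gamma_i\NI\varepsilon_i$ of $\bK$, for $1\le i\le m$, with
$\gamma_i\in\Gamma_\eta$ and
\begin{equation}\label{eq:fin}
\textstyle\bigwedge_i(\gamma_i\to\varepsilon_i)\models\neg\delta .
\end{equation}
We may assume $m\ge1$, by including $\alpha\NI\alpha$. Put
$\delta'=\neg\alpha\wedge\bigvee_i\gamma_i$.

For $\zeta<\eta$ we have $\gamma_i\Vdash_{\Gamma_\zeta}\alpha$ for all
$i$, so no world obeying $\Gamma_\zeta$ satisfies $\delta'$. By the
induction hypothesis, $\delta'\in D_\eta(\alpha)$.

Let $\theta=\alpha\vee\delta\vee\delta'$. Each $\gamma_i$ logically
implies $\theta$, so \textbf{Left Logical Equivalence} gives
$\theta\wedge\gamma_i\NI\varepsilon_i$, and \textbf{S} gives
$\theta\NI\gamma_i\to\varepsilon_i$. By \textbf{And}, (\ref{eq:fin}) and
\textbf{Right Weakening}, $\theta\NI\neg\delta$. Thus $\delta'$ is the
witness required for $\eta$.
\end{proof}

\begin{theorem}[Representation theorem for bounded height]\label{th:height}
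Let $\tau$ be an ordinal. A consequence relation is defined by a
preferential model of height at most $\tau$ iff it is preferential and
satisfies $\tau$-\Des. The model may be taken to be a disjoint union of
layered models, with at most $\max(\kappa,|\tau|)$ states.
\end{theorem}
\begin{proof}
The \emph{only if} part follows from the soundness of \textbf{P} and
lemma~\ref{le:sound}. For the \emph{if} part, let $\bK$ be the relation
and $\cX$ the set of singletons. By theorem~\ref{th:ent} it is enough to
show $\bK^\tau\subseteq\bK$.

Suppose $\alpha\Vdash_{\Gamma_\xi}\beta$ for all $\xi<\tau$. By
lemma~\ref{le:key}, $\alpha\wedge\neg\beta\in D_\tau(\alpha)$. By
$\tau$-\Des, $\alpha\NI\neg(\alpha\wedge\neg\beta)$. Now
\textbf{Reflexivity}, \textbf{And} and \textbf{Right Weakening} give
$\alpha\NI\beta$.
\end{proof}

Models of height at most $1$ are the simple preferential models of
\cite[Section~7]{KLM}, which define the monotonic relations. At the other
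end we obtain the solution to the problem of Lehmann and Magidor.

\begin{theorem}[Representation theorem for well-founded models]\label{th:wf}
A consequence relation is defined by a well-founded preferential model
iff it is preferential and satisfies \Des. The model may be taken to have
height less than $\kappa^+$ and at most $\kappa$ states.
\end{theorem}
\begin{proof}
By lemma~\ref{le:stab}, every $\tau$-\Des\ implies \Des, and a relation
satisfying \Des\ satisfies $\tau$-\Des\ for some $\tau<\kappa^+$. Apply
theorem~\ref{th:height}.
\end{proof}

The same lemmas describe entailment from an arbitrary knowledge base.
They show that \Des\ never has to be applied more than once in a
derivation. They also show that, together with \textbf{P}, it is complete
for the well-ordered sets of worlds attributed to Shoham in
\cite[Section~5.2]{KLM}.

\begin{corollary}
For any knowledge base $\bK$ the following are equivalent.
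\begin{enumerate}\itemsep0pt
\item All well-founded preferential models of $\bK$ satisfy
$\alpha\NI\beta$.
\item All well-ordered preferential models of $\bK$ without repeated
labels satisfy $\alpha\NI\beta$.
\item There are formulas
$\delta_0=\alpha\wedge\neg\beta,\delta_1,\delta_2,\ldots$ such that every
assertion $\alpha\vee\delta_n\vee\delta_{n+1}\NI\neg\delta_n$ is
derivable from $\bK$ in \textbf{P}.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\cX$ be the set of singletons. Clearly 1 implies 2. If 1 fails,
theorem~\ref{th:ent} and lemma~\ref{le:build} give a layered model of
$\bK$ with exactly one state in $\widehat\alpha$, which falsifies
$\beta$. Refine its order to a well-order by well-ordering each level.
This creates no new minimal states, so we still have a model of $\bK$.
Now delete each state whose label occurs earlier. The least state of each
non-empty $\widehat\gamma$ is kept, so 2 fails.

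By theorem~\ref{th:wf}, 3 implies 1. Finally, if 1 holds for $\bK$, it
holds for the closure of $\bK$ under \textbf{P}. For that closure,
theorem~\ref{th:ent} and lemma~\ref{le:key} put $\alpha\wedge\neg\beta$
in every $D_\xi(\alpha)$, and lemma~\ref{le:stab} gives~3.
\end{proof}

\subsection{Arbitrary scales}\label{subsec:scales}

One may wish to measure abnormality on a scale other than the ordinals.
If $\Lambda$ is a strict partial order, say that a model is \emph{graded
by} $\Lambda$ if there is a map $g:S\to\Lambda$ such that $s\prec t$
implies $g(s)<g(t)$. We shall see that the rules found so far cover all
scales.

The \emph{unravelling} $W^*$ of a preferential model $W$ has as its
states the non-empty finite sequences $(s_0,\ldots,s_n)$ with
$s_n\prec\cdots\prec s_0$. A sequence carries the label of its last term,
and the states below it are its proper extensions.

\begin{lemma}\label{le:unravel}
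$W^*$ is a preferential model and defines the same relation as $W$.
\end{lemma}
\begin{proof}
Proper extension is a strict partial order. Let the sequence $v$ end in
$s$. By transitivity, the last terms of the proper extensions of $v$ are
exactly the states below $s$. So $v$ is minimal in $\widehat\alpha$ in
$W^*$ iff $s$ is minimal in $\widehat\alpha$ in $W$. If $v$ is a
non-minimal member of $\widehat\alpha$, appending a minimal member of
$\widehat\alpha$ below $s$ gives a minimal state below $v$. Hence $W^*$
is smooth. Since every state of $W$ ends some sequence, the two models
satisfy the same assertions.
\end{proof}

\begin{theorem}[Representation theorem for graded models]\label{th:scale}
Let $\Lambda$ be a strict partial order. The relations defined by
preferential models graded by $\Lambda$ are:
\begin{enumerate}\itemsep0pt
\item all the preferential relations, if $\Lambda$ is not well-founded;
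\item the preferential relations satisfying $\tau$-\Des, if $\Lambda$ is
well-founded of height $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case take $\lambda_0>\lambda_1>\cdots$ in $\Lambda$. A
preferential relation is defined by some preferential model $W$, by
\cite{KLM}, and the map $(s_0,\ldots,s_n)\mapsto\lambda_n$ grades $W^*$.

In the second case, a model graded by a map $g$ is well-founded, and
$h(s)\le h(g(s))<\tau$ by induction. So lemma~\ref{le:sound} applies.
Conversely, let $W$ be a model of height at most $\tau$ given by
theorem~\ref{th:height}. Recall that in a well-founded partial order of
height $\tau$ every $\xi<\tau$ is the height of an element, and an
element of height $\xi$ has below it elements of every height $\eta<\xi$.
By recursion on $n$ we may therefore choose $g(s_0,\ldots,s_n)\in\Lambda$
of height $h(s_n)$, lying below $g(s_0,\ldots,s_{n-1})$ when $n>0$. This
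map grades $W^*$.
\end{proof}

We can also classify the restrictions on the order types of chains. Let
$\omega^*$ be the order type of the negative integers.

\begin{corollary}
Let $\mathcal C$ be a non-empty class of linear orders, closed under
isomorphisms and suborders. The relations defined by preferential models
all of whose chains belong to $\mathcal C$ are:
\begin{enumerate}\itemsep0pt
\item all the preferential relations, if $\omega^*\in\mathcal C$;
\item the preferential relations satisfying \Des, if $\mathcal C$
contains all finite linear orders but not $\omega^*$;
\item the preferential relations satisfying $k$-\Des, if the largest
finite member of $\mathcal C$ has $k$ elements.
\end{enumerate}
\end{corollary}
\begin{proof}
Every chain of $W^*$ embeds in $\omega^*$, which gives~1. A model with no
chain of type $\omega^*$ is well-founded, and the unravelling of a
well-founded model has only finite chains. So theorem~\ref{th:wf}
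gives~2. In case~3, $\mathcal C$ consists of the linear orders with at
most $k$ elements. The models in question are those of height at most
$k$, and theorem~\ref{th:height} applies.
\end{proof}

\section{Well-founded cumulative reasoning}\label{sec:cum}

\subsection{The rule of \Cir}

In \cite[Section~4]{KLM}, ordered models are separated from general
cumulative models by the rule \textbf{Loop}: from
$\alpha_0\NI\alpha_1,\ldots,\alpha_{k-1}\NI\alpha_k$ and
$\alpha_k\NI\alpha_0$ infer $\alpha_0\NI\alpha_k$. We shall show that the
difference disappears for well-founded models, and that both kinds are
then characterized by an infinitary extension of \textbf{Loop}. In this
section $\bK$ is a consequence relation $\NI$, and $\cX$ is the set of
all labels.

\begin{definition}
Let $\Gamma\subseteq L$. A set $T$ of formulas is \emph{$\Gamma$-closed}
if it is closed under logical consequence and contains $\varepsilon$
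whenever $\gamma\in T\cap\Gamma$ and $\gamma\NI\varepsilon$. Let
$T_\Gamma(\gamma)$ be the least $\Gamma$-closed set containing $\gamma$.
The set $\Gamma$ is a \emph{circuit} if $\Gamma\subseteq T_\Gamma(\gamma)$
for every $\gamma\in\Gamma$. The relation satisfies \Cir\ if
$\gamma\NI\gamma'$ whenever $\gamma$ and $\gamma'$ lie in a common
circuit.
\end{definition}

In a circuit, each member can be reached from every other by chaining
assertions whose antecedents lie in the circuit. The premises of
\textbf{Loop} make $\{\alpha_0,\ldots,\alpha_k\}$ a circuit, so \Cir\
implies \textbf{Loop}.

Countable circuits suffice. By compactness, each fact
$\gamma'\in T_\Gamma(\gamma)$ depends on finitely many members of
$\Gamma$. Starting from two members of a circuit and adding such finite
sets for all pairs, $\omega$ times over, we obtain a countable circuit
that contains both.

\begin{lemma}\label{le:T}
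$\gamma\Vdash_\Gamma\delta$ iff $\delta\in T_\Gamma(\gamma)$.
\end{lemma}
\begin{proof}
The formulas satisfied by a label obeying $\Gamma$ form a $\Gamma$-closed
set. This proves the \emph{if} part. Suppose
$\delta\notin T_\Gamma(\gamma)$. Since $T_\Gamma(\gamma)$ is closed under
logical consequence, the worlds satisfying it form a non-empty set that
satisfies exactly the formulas of $T_\Gamma(\gamma)$. This label obeys
$\Gamma$ and satisfies $\gamma$ but not $\delta$.
\end{proof}

\subsection{Characterization of the relations of well-founded cumulative
models}

Fix $\alpha$, and write $T_\xi(\gamma)$ for
$T_{\Gamma_\xi(\alpha)}(\gamma)$. These sets are non-increasing in $\xi$.
Lemma~\ref{le:obey} used transitivity. The following substitute uses
smoothness instead.

\begin{lemma}\label{le:nontr}
Let $s$ be a state of height $\xi$ in a well-founded cumulative model of
$\bK$, not necessarily ordered. If $s$ is minimal in $\widehat\gamma$ and
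$T_\xi(\gamma)=T_\xi(\alpha)$, then $s$ satisfies every formula of
$T_\xi(\alpha)$.
\end{lemma}
\begin{proof}
We use induction on $\xi$, for all $\gamma$ at once. Let $A$ be the set
of formulas of $T_\xi(\alpha)$ that $s$ satisfies. It contains $\gamma$
and is closed under logical consequence. It is enough to show that $A$ is
$\Gamma_\xi$-closed, for then $A\supseteq T_\xi(\gamma)=T_\xi(\alpha)$.

Let $\delta\in A\cap\Gamma_\xi$ and $\delta\NI\varepsilon$. Then
$\varepsilon\in T_\xi(\alpha)$. Suppose $s$ is not minimal in
$\widehat\delta$. By smoothness, some $t\prec s$ is minimal in
$\widehat\delta$. Let $\eta=h(t)<\xi$. Since $\delta\in\Gamma_\xi$,
lemma~\ref{le:T} gives $\alpha\in T_\eta(\delta)$. Also
$\delta\in T_\xi(\alpha)\subseteq T_\eta(\alpha)$. Hence
$T_\eta(\delta)=T_\eta(\alpha)$, and by the induction hypothesis $t$
satisfies all of $T_\eta(\alpha)$. This set contains $\gamma$, which
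contradicts the minimality of $s$ in $\widehat\gamma$. So $s$ is minimal
in $\widehat\delta$, and $\varepsilon\in A$.
\end{proof}

\begin{theorem}[Representation theorem for well-founded cumulative
models]\label{th:cum}
For a consequence relation the following are equivalent.
\begin{enumerate}\itemsep0pt
\item It is defined by a well-founded cumulative model.
\item It is defined by a well-founded cumulative ordered model.
\item It is cumulative and satisfies \Cir.
\end{enumerate}
The least possible heights in 1 and 2 are equal.
\end{theorem}
\begin{proof}
Clearly 2 implies 1, with the same model. Suppose $\bK$ is defined by a
cumulative model of height $\tau$, and let $\alpha\NI\beta$ belong to
$\bK^\tau$. By lemma~\ref{le:T}, $\beta\in T_\xi(\alpha)$ for all
$\xi<\tau$. By lemma~\ref{le:nontr} with $\gamma=\alpha$, every minimal
state of $\widehat\alpha$ satisfies $\beta$. So $\bK^\tau=\bK$, and
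theorem~\ref{th:ent} gives an ordered model of height at most $\tau$ that
defines $\bK$. This proves that 1 implies 2, and also the claim on
heights.

Assume 2, with a model of height $\tau$. The relation is cumulative. Let
$\Gamma$ be a circuit and $\alpha,\beta\in\Gamma$. We claim that
$\Gamma\subseteq\Gamma_\xi(\alpha)$ for all $\xi$. Indeed, if this holds
for all $\eta<\xi$, then for $\gamma\in\Gamma$ and $\eta<\xi$ we have
$\alpha\in T_\Gamma(\gamma)\subseteq T_\eta(\gamma)$, so
$\gamma\in\Gamma_\xi(\alpha)$. It follows that
$\beta\in T_\Gamma(\alpha)\subseteq T_\xi(\alpha)$ for all $\xi<\tau$. By
theorem~\ref{th:ent} the model satisfies $\alpha\NI\beta$. This proves~3.

Assume 3, and put $\tau=\kappa^+$. By theorem~\ref{th:ent}, 2 will follow
from $\bK^\tau\subseteq\bK$. Suppose then that $\beta\in T_\xi(\alpha)$
for all $\xi<\tau$. Since $|L|\le\kappa$, there is some $\xi<\tau$ with
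$\Gamma_\xi(\alpha)=\Gamma_{\xi+1}(\alpha)$. Call this set $\Delta$, and
put
\[
T=T_\Delta(\alpha),\qquad\Gamma=\Delta\cap T .
\]
Then $\beta\in T$ and $\alpha\in\Gamma$.

Let $\gamma\in\Gamma$. From $\gamma\in\Gamma_{\xi+1}(\alpha)$ we get
$\alpha\in T_\Delta(\gamma)$. As $\gamma\in T$, this gives
$T_\Delta(\gamma)=T$. The set $T_\Gamma(\gamma)$ is contained in $T$, so
those of its members that lie in $\Delta$ lie in $\Gamma$. It is
therefore $\Delta$-closed, and $T_\Gamma(\gamma)=T\supseteq\Gamma$. We
have shown that $\Gamma$ is a circuit and that $T=T_\Gamma(\alpha)$.

Let $C=\{\varepsilon\mid\alpha\NI\varepsilon\}$. This set contains
$\alpha$, and it is closed under logical consequence by \textbf{And},
\textbf{Right Weakening} and compactness. If $\gamma\in\Gamma$ and
$\gamma\NI\varepsilon$, then \Cir\ and \textbf{Equivalence} give
$\varepsilon\in C$. So $C$ is $\Gamma$-closed. Hence $T\subseteq C$, and
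$\alpha\NI\beta$.
\end{proof}

In the presence of \textbf{Or}, our two rules have the same strength.

\begin{corollary}
A preferential relation satisfies \Cir\ iff it satisfies \Des. In
particular, if it is defined by a well-founded cumulative model, it is
defined by a well-founded preferential model.
\end{corollary}
\begin{proof}
\Des\ implies \Cir\ by theorems~\ref{th:wf} and~\ref{th:cum}. Conversely,
assume \Cir, let $\delta_0,\delta_1,\ldots$ be an $\alpha$-sequence, and
put $\theta_n=\alpha\vee\delta_0\vee\cdots\vee\delta_n$. For $i\le n$,
\textbf{Left Logical Equivalence} and \textbf{S} give
\[
\theta_{n+1}\NI(\alpha\vee\delta_i\vee\delta_{i+1})\to\neg\delta_i ,
\]
and so $\theta_{n+1}\NI\neg\delta_i$ by \textbf{Right Weakening}.

Let $\Gamma=\{\alpha,\theta_0,\theta_1,\ldots\}$. The set
$T_\Gamma(\theta_n)$ contains $\theta_{n+1}$, hence
$\neg\delta_0,\ldots,\neg\delta_n$, hence $\alpha$. Since $\alpha$
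logically implies every $\theta_m$, the set $\Gamma$ is a circuit. Thus
$\alpha\NI\theta_1$ and $\theta_1\NI\alpha$. As
$\theta_1\NI\neg\delta_0$, \textbf{Equivalence} gives
$\alpha\NI\neg\delta_0$. The last claim follows from the same two
theorems.
\end{proof}

\section{Examples: long chains and short cuts}\label{sec:ex}

In this section $L$ is the propositional calculus on $\kappa$ variables,
where $\kappa$ is infinite, and $\cU$ is the set of all assignments. Our
examples place a chain with a bottom state, as in \cite[Lemma~1]{LM},
beside a short cut that conceals its length.

Let $\Lambda$ be a linear order on a set $I$ with $|I|\le\kappa$. Choose
distinct variables $q$ and $p_i$, for $i\in I$. The structure $V_\Lambda$
has states $z$ and $a$, and states $s_i$ and $a_i$ for each $i\in I$. At
$z$ all variables are false. At $a$ only $q$ is true. At $s_i$ and at
$a_i$ only $p_i$ is true. The order is given by
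\[
z\prec s_i,\qquad s_i\prec s_j\ \text{ if } i<_\Lambda j,\qquad
a\prec a_i .
\]
A formula false at $z$ can hold at $s_i$ only if $p_i$ occurs in it, and
so it holds at finitely many of the $s_i$. It follows that $V_\Lambda$ is
smooth, whatever $\Lambda$ may be. Let $R_\Lambda$ be the preferential
relation it defines. By inspection,
\begin{equation}\label{eq:ex}
\begin{array}{ll}
q\vee p_j\vee p_i\NI\neg p_j&\text{is in }R_\Lambda
\text{ whenever }i<_\Lambda j,\\[2pt]
q\vee p_j\NI\neg p_j&\text{is in }R_\Lambda\text{ for no }j.
\end{array}
\end{equation}

\begin{lemma}\label{le:lower}
If a relation with the two properties (\ref{eq:ex}) is defined by a
preferential model of height $\tau$, then $\Lambda$ is a well-order of
type at most $\tau$.
\end{lemma}
\begin{proof}
Call a state \emph{$j$-free} if it satisfies $p_j$ and no state below it
satisfies $q$. By the second property, $j$-free states exist. Let
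$f(j)<\tau$ be their least height.

Let $s$ be $j$-free and $i<_\Lambda j$. Take $t$, equal to $s$ or below
it, minimal among the states satisfying $q\vee p_j\vee p_i$. By the first
property $t$ falsifies $p_j$. So $t\prec s$, hence $t$ falsifies $q$, and
$t$ is $i$-free. Thus $f$ is a strictly increasing map from $\Lambda$
into $\tau$.
\end{proof}

For countable $L$ we regard consequence relations as points of the Cantor
space $2^{L\times L}$. We use the theorem of Lusin and Sierpi\'nski that,
in the space of linear orders on $\omega$, the well-orders form a
complete coanalytic set \cite[Theorem~27.12]{Kechris}.

\begin{theorem}\label{th:sharp}
Let $L$ be the propositional calculus on $\kappa\ge\aleph_0$ variables,
with all assignments as worlds.
\begin{enumerate}\itemsep0pt
\item For every $\tau<\kappa^+$, some relation is defined by a
preferential model of height $\tau$ and by none of smaller height.
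\item If $\kappa=\aleph_0$, the set of relations defined by well-founded
preferential models is complete coanalytic, and therefore not Borel.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, take $\Lambda=\tau$. If $\tau$ is infinite, $V_\Lambda$ has height
$1+\tau=\tau$. If $\tau$ is finite, keep only the states $s_i$. This
model has height $\tau$, and its relation still has the properties
(\ref{eq:ex}). In both cases lemma~\ref{le:lower} gives the lower bound.

For 2, the preferential relations form a closed set, and \Des\ is a Borel
condition quantified universally over sequences of formulas. By
theorem~\ref{th:wf} our set is coanalytic. Now let $I=\omega$. The
minimal states of $\widehat\alpha$ in $V_\Lambda$ depend only on the
restriction of $\Lambda$ to the finitely many $i$ such that $p_i$ occurs
in $\alpha$. So the map $\Lambda\mapsto R_\Lambda$ is continuous. If
$\Lambda$ is a well-order, $V_\Lambda$ is well-founded. Otherwise, by
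lemma~\ref{le:lower}, no well-founded preferential model defines
$R_\Lambda$. The map thus reduces the set of well-orders to our set.
\end{proof}

The first part shows that the bound $\kappa^+$ of theorem~\ref{th:wf} is
optimal, and that the rules $\tau$-\Des\ for $\tau<\kappa^+$ are pairwise
inequivalent over \textbf{P}.

The second part limits the form that any characterization can take. Rules
whose instances each involve finitely many assertions, asserted or
denied, define a closed set of relations, however many rules there are.
Countably many first-order conditions, with quantifiers ranging over
formulas, define a Borel set. Neither can replace \Des.

These examples also show that the necessary condition of \cite{LM} is not
sufficient. There, $\gamma$ is called \emph{exceptional} for $\bK$ if all
preferential models of $\bK$ satisfy $\mathbf{true}\NI\neg\gamma$, and
$E(\bK)$ is the set of assertions of $\bK$ with exceptional antecedents.
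A formula has rank $0$ if it is not exceptional for $\bK$, rank at most
$1$ if it is not exceptional for $E(\bK)$, and so on transfinitely. The
knowledge base is \emph{admissible} if every formula satisfied at a state
of some preferential model of $\bK$ has a rank.

Take $\bK=R_\Lambda$. Formulas true at $z$ or at $a$ have rank $0$. An
exceptional formula $\gamma$ is thus false at $a$, so $a_i$ is minimal in
$\widehat\gamma$ whenever it satisfies $\gamma$. The one-state model with
the label of $a_i$ is therefore a model of $E(\bK)$, and formulas true at
$a_i$ or $s_i$ have rank at most $1$. For every other formula $\gamma$,
the assertion $\gamma\NI\mathbf{false}$ is in $\bK$. So $R_\Lambda$ is
always admissible, with all ranks at most $1$. Yet it is defined by a
well-founded preferential model only when $\Lambda$ is a well-order.

\section{Summary, future work and conclusion}

For a compact language with the classical connectives, well-foundedness
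of a preferential model corresponds to the rule of \Des, and height at
most $\tau$ to the rule of $\tau$-\Des. Grading by a fixed partial order,
or restricting chains to a class of order types closed under suborders,
produces no other proper subfamily of the preferential relations. For
cumulative models, well-foundedness corresponds to the rule of \Cir, and
transitivity may then be added without increasing the height.

We have not treated restrictions on the number of states below a given
state. It would be interesting to have rules for the models in which this
number is always finite. For cumulative models of a given height,
theorems~\ref{th:ent} and~\ref{th:cum} provide a criterion, but we have
not reduced it to a rule as simple as $\tau$-\Des.

\end{document}
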